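# The worst-case global convergence rate of proximal Newton-type methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal Newton-type methods minimize a convex composite function using a line search and Hessian approximations $mI\preceq H_k\preceq MI$. With a fixed approximation they reach accuracy $\epsilon$ in $O(1/\epsilon)$ iterations, and the constant depends on the starting point only through its objective gap and its distance to a solution. We show that this guarantee is lost when $H_k$ may vary, and we find what replaces it. The worst-case number of iterations is $\epsilon^{-p+o(1)}$, where $p>1$ is an explicit function of $m$, $M$, the Lipschitz constant of the gradient, and the line search parameter. The exponent is attained on lasso problems and persists when exact Hessians are used. Every smaller exponent occurs in dimension $O(\log\log(1/\epsilon))$, and this order of dimension is necessary for any exponent above 1.

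## 1. Introduction

We study the number of iterations needed to solve the composite problem
$$
\operatorname*{minimize}_{x\in\mathbf R^n}\ f(x):=g(x)+h(x). \tag{1.1}
$$
Here $g$ is convex with an $L$-Lipschitz gradient, $h$ is closed, proper and convex, and $f$ attains its minimum $f^\star$ at some $x^\star$.

Lee, Sun and Saunders [9] analyze a generic proximal Newton-type method for (1.1), recalled below as Algorithm 1. Their local results give rates. Their global result [9, Theorem 3.1] allows any uniformly positive definite Hessian approximations $H_k$ and gives no rate.

We determine the best rate that can be added to this result when $mI\preceq H_k\preceq MI$, where $0<m<M$. (Without an upper bound the iterates can stall.) Let $\alpha\in(0,1)$ be the sufficient descent parameter of the line search. We measure the initial error by
$$
E_0:=f(x_0)-f^\star+\frac{\mu}{2}\|x_0-x^\star\|^2,\qquad \mu:=\sqrt{mM}.
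$$
Let $N_n(\epsilon)$ be the largest number of iterations needed to reach $f(x_k)-f^\star\le\epsilon E_0$, over all problems on $\mathbf R^n$, all starting points and all admissible $H_k$. Let $N(\epsilon):=\sup_nN_n(\epsilon)$. We show that $N(\epsilon)=\epsilon^{-p+o(1)}$, where
$$
p:=\frac{m+M}{2\mu}+\frac{1-\alpha}{\alpha}\cdot\frac{(\ell-m)(M-\ell)}{2\mu\ell},
\qquad \ell:=\min\{\max\{L/2,\,m\},\,\mu\}. \tag{1.2}
$$
The exponent increases with $L$ on $[2m,2\mu]$ and is constant on either side:
$$
p=\frac{m+M}{2\sqrt{mM}}\ \text{ if }L\le 2m,\qquad
p=1+\frac{(\sqrt M-\sqrt m)^2}{2\alpha\sqrt{mM}}\ \text{ if }L\ge2\sqrt{mM}.
$$
For example, let $M=4m$. Then $p=5/4$ if $L\le 2m$, whereas $p=2501$ if $L=M$ and $\alpha=10^{-4}$.

The rest of this section discusses earlier work and lists our results. Section 2 describes the method, section 3 proves the upper bounds, and section 4 constructs the examples.

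**Notation:** A *run* is a sequence generated by Algorithm 1, and $f_k:=f(x_k)$. The positive constants $c$ and $C$ may depend on $m,M,L,\alpha$ and on auxiliary parameters fixed in a statement. They never depend on the dimension, the number of iterations or $\epsilon$.

### 1.1. First-order methods

If $H_k$ is constant, Algorithm 1 is a proximal gradient method in a fixed norm, and $O(1/\epsilon)$ iterations suffice [1, 12]. The proofs rely on control of the distance to $x^\star$.

Some greedy first-order methods lack such control. DeVore and Temlyakov [6] analyze matching pursuit through a monotone product of the error and a measure of the size of the iterate. Similar arguments apply to weak greedy algorithms [14] and AdaBoost [10], and Klusowski and Siegel [7] found the sharp exponent for matching pursuit. Lemma 3.1 borrows the idea of a monotone product from this literature.

### 1.2. Newton-type methods

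Salzo [12] observed that the proof of [9, Theorem 3.1] establishes only descent and $x_{k+1}-x_k\to0$. Later global analyses add one of two kinds of hypothesis.

The first kind restricts the sequence $H_k$, for instance by requiring $H_{k+1}\preceq(1+\eta_k)H_k$ with $\sum\eta_k<\infty$. Combettes and Vũ [5], Bonettini et al. [3] and Salzo [12] take this route, and the last two obtain $O(1/\epsilon)$ bounds.

The second kind restricts the problem. Scheinberg and Tang [13] and Lee and Wright [8] allow arbitrary bounded $H_k$ and prove $O(1/\epsilon)$ bounds in terms of the size of the initial level set. That size is not controlled by $E_0$ and may be infinite.

To our knowledge, for merely bounded $H_k$ there was neither a rate in terms of $E_0$ nor an example ruling out $O(1/\epsilon)$. We prove the following.

1. $c\,\epsilon^{-p}\le N(\epsilon)\le C\epsilon^{-p-\eta}$ for every $\eta>0$. If $L\ge2\mu$, then $\eta=0$ is allowed (Theorems 3.3 and 4.1).
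2. The exponent does not improve if $H_k$ must be the exact Hessian plus a multiple of the identity. In particular, the method with $H_k=\nabla^2g(x_k)+mI$ has exponent exactly (1.2) with $M=m+L$ (Corollary 4.2).
3. For each $p'<p$, we have $N_n(\epsilon)\ge c\,\epsilon^{-p'}$ once $n\ge C\log\log(1/\epsilon)$, even with $h=0$. If $n=o(\log\log(1/\epsilon))$, then $N_n(\epsilon)\le\epsilon^{-1-o(1)}$ (Theorems 3.4 and 4.4).

Our examples prescribe the iterates and then fit a function to them, as do the counterexamples of Cartis, Gould and Toint [4] and of Bolte and Pauwels [2].

## 2. Proximal Newton-type methods

### 2.1. The generic method

The following is the method of [9]. Its line search condition is that of Tseng and Yun [15].

> **Algorithm 1.** Given $x_0\in\operatorname{dom}f$, repeat for $k=0,1,\dots$:
>
> 1. Choose a symmetric $H_k$ with $mI\preceq H_k\preceq MI$.
> 2. Let $d_k$ minimize $\nabla g(x_k)^Td+\frac12d^TH_kd+h(x_k+d)$, and put $\lambda_k:=\nabla g(x_k)^Td_k+h(x_k+d_k)-h(x_k)$.
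> 3. Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $f(x_k+td_k)\le f_k+\alpha t\lambda_k$.
> 4. Set $x_{k+1}=x_k+t_kd_k$.

The backtracking rule is immaterial. Our upper bounds hold for any step lengths in $(0,1]$ that give sufficient descent and are bounded away from zero. Our examples always accept the unit step.

After translating, and dividing $f$ and $H_k$ by $\mu$, we assume in all proofs that
$$
x^\star=0,\qquad f^\star=0,\qquad mM=1 .
$$
Let $\phi(y):=(1-y)^2/y$ and $q:=2(p-1)$. Then
$$
\phi(m)=m+M-2,\qquad \phi(m)-\phi(\ell)=\frac{(\ell-m)(M-\ell)}{\ell}\ge0,
$$
and (1.2) becomes
$$
q=\phi(m)+\Big(\frac1\alpha-1\Big)\big(\phi(m)-\phi(\ell)\big). \tag{2.1}
$$

### 2.2. Properties of the search directions

We first describe the freedom in choosing $H_k$. Define
$$
\Sigma(s,d):=(s+md)^T(s+Md)=\|s+d\|^2+\phi(m)\,s^Td .
$$

**Lemma 2.1.** *Let $d\ne0$. There is a symmetric $H$ with $mI\preceq H\preceq MI$ and $Hd=-s$ if and only if $\Sigma(s,d)\le0$. The same holds with all inequalities strict.*

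*Proof.* If $Hd=-s$, then $\Sigma(s,d)=d^T(H-mI)(H-MI)d$, which proves necessity. Conversely, $\Sigma(s,d)\le0$ says that $\|s+\frac{m+M}2d\|=\rho\|d\|$ with $\rho\le\frac{M-m}2$. Choose $Q$, a Householder reflection or the identity, with $\rho Qd=-s-\frac{m+M}2d$. Then $H=\frac{m+M}2I+\rho Q$ works. If $\Sigma(s,d)<0$, then $\rho<\frac{M-m}{2}$. ∎

For each iteration, define
$$
s_k:=-H_kd_k,\qquad w_k:=s_k+d_k,\qquad P_k:=d_k^TH_kd_k,\qquad D_k:=\frac{f_k-f_{k+1}}{t_k},
$$
and $\psi_k(v):=g(x_k+v)-g(x_k)-\nabla g(x_k)^Tv$. The function $\psi_k$ is convex, with $0\le\psi_k(v)\le\frac L2\|v\|^2$. We call $w_k$ the *side step*; it vanishes when $H_k=I$.

**Proposition 2.2.** *Every iteration satisfies $\lambda_k\le0$, $t_k\ge t_{\min}:=\min\{1,(1-\alpha)m/L\}$, and*
$$
f(z)\ge f_k-|\lambda_k|+P_k+s_k^T(z-x_k)+\psi_k(z-x_k)\quad\text{for all }z, \tag{2.2}
$$
$$
P_k\le|\lambda_k|\le\min\big\{D_k/\alpha,\ D_k+\psi_k(t_kd_k)/t_k\big\}, \tag{2.3}
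$$
$$
\|d_k\|^2\le MP_k,\qquad\|s_k\|^2\le MP_k,\qquad\|w_k\|^2\le\phi(m)P_k. \tag{2.4}
$$

*Proof.* The solution of the subproblem is characterized by
$$
s_k\in\nabla g(x_k)+\partial h(x_k+d_k). \tag{2.5}
$$
Add $g(z)$ to the corresponding subgradient inequality for $h$ to obtain
$$
f(z)\ge f_k+\lambda_k+s_k^T(z-x_k-d_k)+\psi_k(z-x_k).
$$
Taking $z=x_k$ gives $\lambda_k\le-P_k$, and (2.2) follows. The bounds (2.4) follow from $1/m=M$, $H_k^2\preceq MH_k$ and Lemma 2.1.

By convexity of $h$, we have $f(x_k+td_k)\le f_k+t\lambda_k+\psi_k(td_k)$ for $t\in[0,1]$. Together with sufficient descent, this gives (2.3). Finally, $\psi_k(td_k)\le Lt^2|\lambda_k|/(2m)$, so every $t\le\min\{1,2(1-\alpha)m/L\}$ is accepted. ∎

Lemma 2.1 and (2.5) also give a test for being a run.

**Corollary 2.3.** *Let $\{x_j\}$ be a finite sequence in $\operatorname{dom}f$ with $d_j:=x_{j+1}-x_j\neq0$, and let $s_j$ satisfy (2.5). Suppose that for all $j$,*
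$$
\Sigma(s_j,d_j)\le0\qquad\text{and}\qquad f_j-f_{j+1}\ge\alpha|\lambda_j|. \tag{2.6}
$$
*Then $\{x_j\}$ is the beginning of a run with unit steps.*

## 3. Global convergence of proximal Newton-type methods

Side steps that point away from the solution can accumulate, and progress is slower far from the solution. Section 3.1 converts a bound on the average side step into a rate. Section 3.2 finds the sharp bound on that average. Section 3.3 treats low dimensions.

**Notation.** We scale $x$ by $E_0^{-1/2}$ and $f$ by $E_0^{-1}$, which leaves $L$ and $H_k$ unchanged. Thus $E_0=1$, $f_0\le1$ and $\|x_0\|^2\le2$. A *block* consists of iterations $i,\dots,i+B-1$. Its *duration* is $T:=\sum t_k$ and its *decrease* is $Z:=f_i-f_{i+B}$. By (2.3), $\sum t_k|\lambda_k|\le Z/\alpha$.

### 3.1. Growth of the distance to the solution

Taking $z=0$ in (2.2) gives
$$
s_k^Tx_k\ge f_k-|\lambda_k|. \tag{3.1}
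$$
Hence $f_k\le\sqrt{M|\lambda_k|}\,\|x_k\|+|\lambda_k|$. Since $|\lambda_k|\le(f_k-f_{k+1})/(\alpha t_{\min})$, we obtain
$$
f_k-f_{k+1}\ge\frac{c\,f_k^2}{\|x_k\|^2+f_k}. \tag{3.2}
$$

**Lemma 3.1.** *Fix $B\ge1$ and $q'>0$. Suppose every block of $B$ iterations in every run satisfies*
$$
\Big\|\sum t_kw_k\Big\|^2\le q'\,TZ. \tag{3.3}
$$
*Then there is a constant $C_1\ge1$ such that $V_k:=\|x_k\|^2+C_1f_k$ satisfies*
$$
V_{i+B}\,f_{i+B}^{\,q'/2}\le V_i\,f_i^{\,q'/2}. \tag{3.4}
$$
*Moreover, $f_k\le Ck^{-1/p'}$ for $k\ge1$, where $p'=1+q'/2$.*

*Proof.* We may assume $f_{i+B}>0$. Since $d_k=w_k-s_k$, (3.1) and (2.4) give
$$
\|x_{k+1}\|^2-\|x_k\|^2\le2t_kw_k^Tx_k-2t_kf_k+(2+M)\,t_k|\lambda_k| .
$$
Within the block, $f_k\ge f_i-Z$. By Cauchy–Schwarz and (2.4), both $\|x_k-x_i\|$ and $\sum t_k\|w_k\|$ are at most $C\sqrt Z$. Summing over the block and using (3.3) therefore gives
$$
\|x_{i+B}\|^2-\|x_i\|^2\le2\|x_i\|\sqrt{q'TZ}-2Tf_i+C_1Z\le\frac{q'Z}{2f_i}\|x_i\|^2+C_1Z,
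$$
where the second step is the arithmetic-geometric mean inequality. Hence
$$
V_{i+B}\le\Big(1+\frac{q'Z}{2f_i}\Big)V_i\le\Big(1-\frac Z{f_i}\Big)^{-q'/2}V_i,
$$
which is (3.4).

If $B$ divides $i$, then (3.4) gives $V_i\le Cf_i^{-q'/2}$, so (3.2) gives $Z\ge cf_i^{\,p'+1}$. By convexity of $y\mapsto y^{-p'}$, we have $f_{i+B}^{-p'}-f_i^{-p'}\ge cp'$. Sum over blocks and use the monotonicity of $f_k$. ∎

By (2.3) and (2.4), the hypothesis always holds with
$$
B=1,\qquad q'=\phi(m)/\alpha. \tag{3.5}
$$
This value equals $q$ when $L\ge2$.

### 3.2. The rate in arbitrary dimension

The factor $1/\alpha$ in (3.5) arises when the iterates oscillate, so that $P_k$ exceeds the true decrease $D_k$. When $L<2$, part of the side step is needed to sustain the oscillation, and that part cancels over a long block. The next lemma measures the cancellation. Its proof tests convexity against time averages of the run, in the spirit of the multipliers of Zames and Falb [17].

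**Lemma 3.2.** *Let $L<2$ and $\eta>0$. There is a constant $T_0$ such that every block of duration $T\ge T_0$ satisfies (3.3) with $q'=q+\eta$.*

*Proof.* Here $L\le2\ell$, so $\psi_k(v)\le\ell\|v\|^2$. Fix $J\ge2$ and suppose $T\ge J^4e^{J^2}$. We write $a\lesssim b$ for $a\le b+O(Z/J)$. All implied constants depend only on $m,M,\alpha$.

*Step 1: continuous time.* Divide $[0,T)$ into consecutive intervals $[\tau_k,\tau_k+t_k)$, one for each iteration. Regard $d,s,w,P,D,\lambda$ as step functions of time that vanish outside $[0,T)$. Then $\int D=Z$. The quantities $\int|\lambda|$, $\|d\|_2^2$, $\|s\|_2^2$ and $\|w\|_2^2$ are $O(Z)$, where $\|\cdot\|_2$ is the $L^2(\mathbf R)$ norm.

Let $x(\tau)$ and $F(\tau)$ interpolate $x_k$ and $f_k$, with $x'=d$ and $F'=-D$. By convexity, $f(x(\tau))\le F(\tau)$ for all $\tau\in\mathbf R$. For $\Lambda>0$ and a function $y$ of time, define
$$
y^\pm(\tau):=\int_0^\infty e^{-r}\,y(\tau\pm\Lambda r)\,dr .
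$$
Integration by parts and Jensen's inequality give
$$
x^\pm=x\pm\Lambda d^\pm,\qquad f(x^\pm)\le F^\pm=F\mp\Lambda D^\pm. \tag{3.6}
$$

*Step 2: choice of scale.* The map $d\mapsto d^+-d^-$ has Fourier multiplier $2i\Lambda\xi/(1+\Lambda^2\xi^2)$. Plancherel's theorem gives
$$
\int_0^\infty\|d^+-d^-\|_2^2\,\frac{d\Lambda}\Lambda=2\|d\|_2^2 .
$$
We can therefore fix $\Lambda\in[J,Je^{J^2}]$ with $\|d^+-d^-\|_2=O(\sqrt Z/J)$.

Since $\int(D^++D^-)=2Z$, there is $\tau_*\in[0,J\Lambda]$ with $\Lambda(D^++D^-)(\tau_*)\le2Z/J$. Both $\tau_*$ and $\Lambda$ are at most $T/J^2$. Let $I:=[\tau_*,T)$ and $Z_I:=\int_ID$. From $(F^\pm)'=-D^\pm$, (3.6) and $D^+(T)=0$, we get
$$
\int_ID^+=Z_I-\Lambda D^+(\tau_*)\gtrsim Z_I,\qquad
\int_ID^-\le Z_I+\Lambda D^-(\tau_*)\lesssim Z_I. \tag{3.7}
$$

*Step 3: convexity at scale $\Lambda$.* Let $\tau=\tau_k+\sigma$ with $0\le\sigma<t_k$. Since $P_k+s_k^T(x(\tau)-x_k)=(1-\sigma)P_k\ge0$ and $f_k\ge F(\tau)$, inequality (2.2) implies
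$$
f(z)\ge F(\tau)-|\lambda_k|+s_k^T(z-x(\tau))+\psi_k(z-x_k).
$$
Put $\rho(\tau):=\psi_k(x^+(\tau)-x_k)/\Lambda\ge0$. Taking $z=x^\pm(\tau)$ and using (3.6), we obtain
$$
\rho+s^Td^++D^+\le|\lambda|/\Lambda,\qquad -s^Td^--D^-\le|\lambda|/\Lambda .
$$
Integrate the first inequality over $I$, and then the sum of the two. By (3.7) and the bound $\|s\|_2\|d^+-d^-\|_2=O(Z/J)$,
$$
-\int_Is^Td^+\gtrsim Z_I,\qquad\int_I\rho\lesssim0. \tag{3.8}
$$

*Step 4: an excess of $P$ over $D$ requires oscillation.* Define
$$
v:=d-d^+,\qquad U:=\int_I\|v\|^2=O(Z),\qquad Q:=\int_I(P-D).
$$
With $\theta:=t_k/(\Lambda+\sigma)\le1/J$, we have $t_kd_k=\theta(x^+-x_k)+\theta\Lambda v$. Since $\psi_k$ is convex and $\theta\Lambda\le t_k\le1$,
$$
\psi_k(t_kd_k)\le\theta\Lambda\rho+(1-\theta)\,\psi_k\Big(\frac{\theta\Lambda v}{1-\theta}\Big)\le t_k\Big(\rho+\frac{\ell\|v\|^2}{1-1/J}\Big).
$$
Thus (2.3) and (3.8) give
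$$
Q\lesssim\ell U. \tag{3.9}
$$

*Step 5: oscillation makes $w$ fluctuate.* We have $\Lambda(d^+)'=-v$ and $d^+(T)=0$. Hence
$$
\int_Iv^Td^+=\frac\Lambda2\|d^+(\tau_*)\|^2\ge0,\qquad
\Big\|\int_Iv\Big\|=\Lambda\|d^+(\tau_*)\|\le\sqrt\Lambda\,\|d\|_2 .
$$
Let $\bar w$ be the mean of $w$ on $I$. Since $\|\bar w\|=O(\sqrt{Z/T})$, we have $|\bar w^T\int_Iv|=O(Z/J)$. The identity $w^Tv=\|v\|^2+v^Td^+-P-s^Td^+$ and (3.8) now give
$$
\int_I(w-\bar w)^Tv\gtrsim U-Q.
$$
Expand $\|w-\bar w-(1-\ell)v\|^2\ge0$, integrate, and apply (3.9):
$$
\int_I\|w-\bar w\|^2\gtrsim(1-\ell^2)U-2(1-\ell)Q\gtrsim\phi(\ell)\,Q .
$$

*Step 6: the mean of $w$.* By (2.4), $\int_I\|w\|^2\le\phi(m)(Z_I+Q)$. By (2.3), $Q\le(1/\alpha-1)Z_I$. Therefore (2.1) gives
$$
|I|\,\|\bar w\|^2=\int_I\|w\|^2-\int_I\|w-\bar w\|^2\lesssim\phi(m)Z_I+\big(\phi(m)-\phi(\ell)\big)Q\le qZ .
$$
The interval $[0,\tau_*)$ contributes at most $\sqrt{\tau_*}\,\|w\|_2=O(\sqrt{TZ}/J)$ to $\|\int w\|$. Hence $\|\int w\|^2/T\lesssim qZ$. Taking $J$ large proves the lemma. ∎

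Together the two lemmas give the upper bound.

**Theorem 3.3.** *For every $\eta>0$, every run satisfies*
$$
f(x_k)-f^\star\le CE_0\,k^{-1/(p+\eta)}\qquad(k\ge1).
$$
*If $L\ge2\sqrt{mM}$, this also holds with $\eta=0$.*

*Proof.* If $L\ge2$, apply Lemma 3.1 with (3.5). Otherwise apply it with $B=\lceil T_0/t_{\min}\rceil$ and $q'=q+\eta$, using Lemma 3.2. ∎

### 3.3. The rate in low dimension

A packing argument limits how often the distance to the solution can grow appreciably.

**Theorem 3.4.** *For $\epsilon\le1/e$ and all $n\ge1$,*
$$
N_n(\epsilon)\le\frac1\epsilon\exp\Big(C\big(\log(1/\epsilon)\big)^{n/(n+1)}\Big).
$$
*In particular, $N_n(\epsilon)\le\epsilon^{-1-o(1)}$ if $n=o(\log\log(1/\epsilon))$.*

*Proof.* Let $\Gamma:=\log(1/\epsilon)$, and let $K$ be the first index with $f_K\le\epsilon$. *Epoch* $j$ consists of the indices $k<K$ with $2^{-j-1}<f_k\le2^{-j}$. There are $O(\Gamma)$ epochs. Let $r_j$ be the maximum of $2$ and of $\|x_{k+1}\|$ over all $k$ in epochs before $j$.

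The first iterate of epoch $j$ has norm at most $r_j$. By (3.4) with (3.5), $V_k$ grows by a bounded factor within an epoch. Also, every step has length at most $\sqrt{M/\alpha}$. Thus $r_{j+1}\le C_2r_j$ for a constant $C_2$.

Let $\delta\in(0,1]$, and call epoch $j$ *expanding* if $r_{j+1}>(1+\delta)r_j$. In such an epoch,
$$
\sum t_k\sqrt{M|\lambda_k|}\ge\sum t_k\|d_k\|\ge\delta r_j,\qquad\sum t_k|\lambda_k|\le2^{-j}/\alpha .
$$
So it contains an index $k=k(j)$ with $\sqrt{|\lambda_k|}\le\sqrt M\,2^{-j}/(\alpha\delta r_j)$. Discard the $O(1/\delta)$ epochs with $2^j<8M/(\alpha\delta)^2$. In the remaining expanding epochs,
$$
|\lambda_{k(j)}|\le2^{-j-3},\qquad\|s_{k(j)}\|\le\frac{M2^{-j}}{\alpha\delta r_j}.
$$

Take two of them, $j$ and $j'\ge j+2$, and let $z:=(r_j/r_{j'})\,x_{k(j')}$. Convexity gives $f(z)\le2^{-j-2}$, so (2.2) gives $s_{k(j)}^T(x_{k(j)}-z)\ge2^{-j-3}$. Therefore
$$
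\Big\|\frac{x_{k(j)}}{r_j}-\frac{x_{k(j')}}{r_{j'}}\Big\|\ge\frac{\alpha\delta}{8M}.
$$
These rescaled points lie in the ball of radius $C_2$. Comparing volumes, separately for even and odd $j$, shows that there are at most $(C_3/\delta)^n$ expanding epochs in all. Hence $r:=\max_jr_j$ satisfies
$$
\log r\le C\big(1+\delta\Gamma+(C_3/\delta)^n\big).
$$
This also holds for $\delta>1$, because $\log r=O(\Gamma)$. The choice $\delta=C_3\Gamma^{-1/(n+1)}$ gives $\log r\le C\Gamma^{n/(n+1)}$.

Finally, (3.2) gives $1/f_{k+1}-1/f_k\ge c/r^2$ for $k<K-1$, so $K\le1+Cr^2/\epsilon$. ∎

## 4. Worst-case examples

We first show that the exponent $p$ is attained on a lasso problem. We then modify the example so that the $H_k$ come from exact Hessians. Last, we give a smooth example in low dimension.

### 4.1. The lasso

On the penalized coordinates, each iteration below stretches the current point slightly and then soft-thresholds it. When $L>2m$, one further coordinate oscillates, which permits a larger stretch.

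**Theorem 4.1.** *For every $K\ge1$ there is a problem in dimension at most $K+2$, with $g$ a least-squares loss and $h$ a weighted $\ell_1$ penalty, and a run with unit steps such that*
$$
f(x_K)-f^\star\ge cE_0K^{-1/p},\qquad\mu\|x_K-x^\star\|^2\ge cE_0K^{1-1/p}.
$$
*The minimizer is unique. In particular, $N(\epsilon)\ge c\,\epsilon^{-p}$ for small $\epsilon$.*

*Proof.* Let $\gamma:=1/p$ and $b:=1-\gamma$, so that $q=2b/\gamma$. Fix an integer $j_0\ge\max\{2,2/\phi(m)\}$. We number the iterates $j=j_0,\dots,J$, where $J=j_0+K$. For all $j\ge j_0$, define
$$
F_{j_0}:=1,\qquad F_{j+1}:=(1-\gamma/j)F_j,\qquad S_j:=F_j/j .
$$
Then $S_j$ decreases strictly to zero, and $F_j-F_{j+1}=\gamma S_j$. Since $1-\gamma/j\ge(1-1/j)^\gamma$, we have $F_J\ge J^{-\gamma}$.

*The penalized coordinates.* Let $y$ have coordinates $y^{(i)}$, $j_0\le i\le J$, with unit vectors $e_i$. Put
$$
a_i:=\sqrt{S_i-S_{i+1}}\ \ (i<J),\qquad a_J:=\sqrt{S_J},\qquad h(y):=\sum_ia_i|y^{(i)}| .
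$$
The vector $\sigma_j:=\sum_{i\ge j}a_ie_i$ has $\|\sigma_j\|^2=S_j$. Define the iterates backward:
$$
y_J:=\frac{F_J}{a_J}\,e_J,\qquad y_j:=\frac{y_{j+1}+\sigma_j}{1+b/j}.
$$
Each $y_j$ is nonnegative and supported on $\{i\ge j\}$, so $\sigma_j\in\partial h(y_{j+1})$. Because $F_{j+1}+S_j=(1+b/j)F_j$, backward induction gives
$$
\sigma_j^Ty_j=h(y_j)=F_j,\qquad\sigma_j^Ty_{j+1}=F_{j+1}.
$$

We claim that $\|y_j\|^2\le2jF_j/b$. This holds for $j=J$, where $\|y_J\|^2=JF_J$. If it holds for $j+1$, then
$$
\begin{aligned}
(1+b/j)^2\|y_j\|^2&=\|y_{j+1}\|^2+2F_{j+1}+S_j\\
&\le F_j\Big(\frac{2j}b+4+\frac{1-2\gamma-2\gamma/b}j\Big)\le\frac{2jF_j}b\,(1+b/j)^2,
\end{aligned}
$$
since $1-2\gamma\le2b$. This proves the claim.

The side step $\sigma_j+y_{j+1}-y_j=(b/j)y_j$ therefore has squared norm at most $2bS_j=q\gamma S_j$. Hence
$$
\Sigma(\sigma_j,\,y_{j+1}-y_j)\le\big(q-\phi(m)\big)\gamma S_j. \tag{4.1}
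$$

*The case $L\le2m$.* Take $g=0$ and $x_j=y_j$. Here $q=\phi(m)$ and $f_j-f_{j+1}=|\lambda_j|$, so (2.6) holds.

*The case $L>2m$.* Add an unpenalized coordinate $z$ and let $g(y,z):=\ell z^2$. This is allowed because $2\ell\le L$. For $j\ge j_0$, define $u_j>0$ by
$$
\ell u_j^2=(1/\alpha-1)\,\gamma S_j .
$$
By (2.1), the right side of (4.1) equals $(\ell-m)(M-\ell)u_j^2$.

The ratios $u_{j+1}/u_j=\sqrt{(j-\gamma)/(j+1)}$ are below 1 and increasing. So both $u_j$ and $u_j-u_{j+1}$ decrease to zero. Let $\zeta_j:=u_j-u_{j+1}+u_{j+2}-\cdots$ and $v_j:=\zeta_j-\zeta_{j+1}$. Then $\zeta_j+\zeta_{j+1}=u_j$, and the alternating series bound gives
$$
0\le v_j\le u_j-u_{j+1}\le2u_j/j\le\phi(m)u_j .
$$

Set $x_j:=(y_j,(-1)^j\zeta_j)$ and $s_j:=(\sigma_j,2\ell(-1)^j\zeta_j)$, so that (2.5) holds. The last coordinates of $d_j$ and $s_j$ are $-(-1)^ju_j$ and $(-1)^j\ell_ju_j$, where $\ell_j:=\ell(1+v_j/u_j)$. Since $\ell\le1$,
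$$
\ell\le\ell_j\le\ell+\phi(m)\le m+M-\ell .
$$
The last coordinate therefore contributes
$$
-(\ell_j-m)(M-\ell_j)u_j^2\le-(\ell-m)(M-\ell)u_j^2
$$
to $\Sigma(s_j,d_j)$. With (4.1), this gives $\Sigma(s_j,d_j)\le0$. Moreover,
$$
|\lambda_j|=\gamma S_j+\ell u_j(u_j+v_j)=\frac{\gamma S_j}\alpha+\ell u_jv_j,\qquad
f_j-f_{j+1}=\gamma S_j+\ell u_jv_j\ge\alpha|\lambda_j| .
$$
So (2.6) holds.

In both cases Corollary 2.3 yields a run, and the origin is the only minimizer. We have $E_0\le C$, because $\|y_{j_0}\|^2\le2j_0/b$ and $\zeta_{j_0}$ does not depend on $K$. The last iterate has $f(x_J)\ge F_J\ge J^{-\gamma}$ and $\|x_J\|^2\ge JF_J\ge J^{1-\gamma}$. ∎

### 4.2. Exact Hessians

The matrices in Theorem 4.1 are unrelated to $\nabla^2g$. A small change in $g$ removes this objection.

**Corollary 4.2.** *Let $0\le\beta\le m$, $M\le L+\beta$ and $1<p'<p$. For every $K\ge1$ there is a problem with $g\in C^\infty$ and $h$ a weighted $\ell_1$ penalty, and a starting point, with the following property. The first $K$ iterations of the method with $H_k=\nabla^2g(x_k)+\beta I$ satisfy $mI\preceq H_k\preceq MI$, accept unit steps, and end with*
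$$
f(x_K)-f^\star\ge cE_0K^{-1/p'} .
$$

*Proof.* The exponent (1.2) is continuous in its parameters. Choose $m<m'<M'<M$, $L'<L$ and $\alpha'\in(\alpha,1)$ whose exponent is at least $p'$. Take the example of Theorem 4.1 for these parameters, with quadratic smooth part $g_0$ and iterates $x_0,\dots,x_K$.

For the original parameters, both inequalities in (2.6) are strict. Keep the iterates and the subgradients of $h$, and replace $g_0$ by $g_1:=g_0+\frac\delta2\|x\|^2$. For small $\delta>0$ the inequalities remain strict, and $A:=\nabla^2g_1$ satisfies $0\prec A\prec LI$. Lemma 2.1 gives matrices $mI\prec H_k\prec MI$ that generate the run. Thus $A_k:=H_k-\beta I$ also satisfies $0\prec A_k\prec LI$.

Let $\chi:\mathbf R\to[0,1]$ be smooth, equal to 1 on $(-\infty,-2]$ and to 0 on $[-1,\infty)$. Define the $C^\infty$ function
$$
g(x):=g_1(x)+\frac12\sum_{k<K}\chi\big(\theta\log\|x-x_k\|\big)\,(x-x_k)^T(A_k-A)(x-x_k).
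$$
The $k$-th term is supported in the ball of radius $e^{-1/\theta}$ about $x_k$. For small $\theta>0$, these balls are disjoint and avoid $0$ and $x_K$.

At distance $r$ from $x_k$, the cutoff factor has gradient $O(\theta/r)$ and Hessian $O(\theta/r^2)$. Hence $\nabla^2g=(1-\chi)A+\chi A_k+O(\theta)$ in the $k$-th ball. For small $\theta$, we get $0\prec\nabla^2g\prec LI$ everywhere.

The values and gradients of $g$ and $g_1$ agree at the origin and at the iterates, and $\nabla^2g(x_k)+\beta I=H_k$ for $k<K$. So the run and the minimizer are unchanged. Compared with the original example, $f(x_K)$ has not decreased and $E_0$ has changed by a bounded factor. ∎

The case $\beta=0$ is the proximal Newton method. If $\beta=m$ and $M=m+L$, the bounds on $H_k$ hold automatically for every twice differentiable $g$. Theorem 3.3 then shows that the exponent of this damped method is exactly $p$.

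### 4.3. A smooth problem in low dimension

The next run follows a logarithmic spiral. We build it from the random Fourier features of Rahimi and Recht [11], using a lemma proved in Appendix A.

**Lemma 4.3.** *Fix $a,\theta\in(0,1)$, and let $A:=a(1-\theta^2)$ and $\nu^2:=(1-a)A$. For every $R\ge2$ there are $n'\le C\log R$ real numbers $\omega_i$, with mean square $\nu^2$ and mean fourth power at most $64\nu^4$, such that $\Phi(r):=\frac1{n'}\sum_i\cos\omega_ir$ satisfies*
$$
a\big(\Phi(r)-\theta^2\big)+\Phi'(r)\le Ae^{-(1-a)r}\qquad\text{for all }r\le R. \tag{4.2}
$$

**Theorem 4.4.** *Let $1<p'<p$. For every $K\ge3$ there is a problem with $h=0$, in dimension at most $C\log\log K$, and a run with unit steps such that*
$$
f(x_K)-f^\star\ge cE_0K^{-1/p'} .
$$

*Proof.* Let $\gamma:=1/p'$ and $a:=(1-\gamma)/2$. By (2.1), we can choose $\theta\in(0,1)$ and $\rho\in[0,1/\alpha-1)$ such that
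$$
q':=\frac{2(p'-1)}{1-\theta^2}<\phi(m)+\rho\big(\phi(m)-\phi(\ell)\big). \tag{4.3}
$$
If $L\le2m$, we take $\rho=0$. Number the iterates $j=j_0,\dots,J$, where $J=j_0+K$ and the constant $j_0\ge8$ is chosen below.

*The spiral.* Apply Lemma 4.3 with $R=\log J$, and let
$$
u(\tau):=(n')^{-1/2}\,(\cos\omega_i\tau,\ \sin\omega_i\tau)_{i\le n'} .
$$
Then $\|u\|=1$, $u^Tu'=0$, $\|u'\|=\nu$ and $\|u''\|\le8\nu^2$. Also $u(\tau)^Tu(\tau+r)=\Phi(r)$ and $u'(\tau)^Tu(\tau+r)=-\Phi'(r)$. With $u$ and $u'$ evaluated at $\log t$, define
$$
y(t):=t^a\,(u,\ \theta),\qquad\sigma(t):=t^{a-1}\,(au-u',\ -a\theta).
$$
For $i,j\in[j_0,J]$ and $r=\log(j/i)$, inequality (4.2) gives
$$
\sigma(i)^Ty(j)=i^{a-1}j^a\big(a(\Phi(r)-\theta^2)+\Phi'(r)\big)\le Aj^{-\gamma},
$$
with equality when $i=j$. Thus the convex function
$$
\varphi(y):=\max\Big\{0,\ \max_{j_0\le i\le J}\sigma(i)^Ty\Big\}
$$
has value $Aj^{-\gamma}$ and subgradient $\sigma(j)$ at $y(j)$.

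*The problem.* Let $g_0(y):=\min_v\{\varphi(v)+\frac L2\|y-v\|^2\}$ be the Moreau envelope of $\varphi$. It is convex, has an $L$-Lipschitz gradient, and has minimum value $g_0(0)=0$. At $y(j)+\sigma(j)/L$, its gradient is $\sigma(j)$ and its value is $Aj^{-\gamma}+\|\sigma(j)\|^2/(2L)$. Define $\zeta\ge0$ by $4\ell\zeta^2=\rho\gamma A$, and set
$$
g(y,z):=g_0(y)+\ell z^2,\qquad x_j:=\big(y(j)+\sigma(j)/L,\ (-1)^j\zeta j^{a-1}\big).
$$
If $L\le2m$, omit the coordinate $z$.

*The run.* The derivatives $y''$ and $\sigma'$ are $O(t^{a-2})$. Hence
$$
\begin{aligned}
s_j=\nabla g(x_j)&=j^{a-1}\big(au-u',\ -a\theta,\ (-1)^j2\ell\zeta\big),\\
d_j&=j^{a-1}\Big[\big(au+u',\ a\theta,\ -(-1)^j2\zeta\big)+O(1/j)\Big].
\end{aligned}
$$
Also $f_j=Aj^{-\gamma}+C'j^{-1-\gamma}$ for a constant $C'$. Using $\nu^2-aA=\gamma A$ and $4a^2=q'\gamma A$, we find
$$
\begin{aligned}
j^{1+\gamma}\,\Sigma(s_j,d_j)&=\gamma A\big[q'-\phi(m)-\rho(\phi(m)-\phi(\ell))\big]+O(1/j),\\
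j^{1+\gamma}\,\big(f_j-f_{j+1}-\alpha|\lambda_j|\big)&=\gamma A\big[1-\alpha(1+\rho)\big]+O(1/j).
\end{aligned}
$$
The first bracket is negative by (4.3), and the second is positive. The error terms are uniform in $j_0$ and $J$. So (2.6) holds if $j_0$ is a large enough constant, and Corollary 2.3 yields a run.

Finally, $E_0\le C$ and $f(x_J)\ge AJ^{-\gamma}$. The dimension is at most $2n'+2\le C\log\log K$. ∎

## 5. Conclusion

Under bounds on the eigenvalues of $H_k$ alone, the global result of [9] can be sharpened to the rate $k^{-1/p+o(1)}$ for function values, and no further. This has three consequences.

1. The extra hypotheses behind the known $O(1/k)$ bounds cannot be dropped, however close $M/m>1$ is to 1.
2. Once $L>2m$, the sufficient descent parameter enters the exponent of the rate.
3. Adding the exact Hessian to the metric $mI$ of a proximal gradient method makes the worst-case global exponent worse.

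For $L<2\sqrt{mM}$, our upper bound loses an arbitrarily small power of $\epsilon$, and we do not know whether this loss can be removed. Our examples do not use matrices generated by BFGS updates. In Corollary 4.2, neither the strong convexity constant of $g$ nor the Lipschitz constant of $\nabla^2g$ is uniform in $K$, so there is no conflict with the local rates of [9].

## Appendix A. Proof of Lemma 4.3

Suppose first that the $\omega_i$ satisfy the two moment conditions. We have $\Phi\le1$. For $r\le0$, the bound $|\sin y|\le|y|$ gives $\Phi'(r)\le-\nu^2r$. The left side of (4.2) is then at most $A(1-(1-a)r)$, which is at most the right side.

For $r\ge0$, the bound $\sin y\ge y-y^3/6$ gives $\Phi'(r)\le-\nu^2r+11\nu^4r^3$. So (4.2) also holds on $[0,r_0]$, for some $r_0>0$ that depends only on $a$ and $\theta$.

For $r\ge r_0$, compare with $\Phi_0(r):=e^{-\nu^2r^2/2}$, which satisfies
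$$
a(\Phi_0-\theta^2)+\Phi_0'=(a-\nu^2r)\Phi_0-a\theta^2\le\max\big\{A(1-(1-a)r),\ -a\theta^2\big\}.
$$
On $[r_0,\infty)$ this lies below the right side of (4.2) by a fixed margin $\delta_0>0$. It therefore suffices to find $\omega_i$ that satisfy the moment conditions and
$$
|\Phi-\Phi_0|+|\Phi'-\Phi_0'|\le\delta_0\quad\text{on }[0,R]. \tag{A.1}
$$

Let $\xi_1,\dots,\xi_{n'}$ be independent standard normal variables, and let $\Psi(r):=\frac1{n'}\sum_i\cos\xi_ir$. Its expectation is $G(r):=e^{-r^2/2}$. Fix $\delta\in(0,\frac12)$. The variables $\cos\xi_ir$ and $\xi_i\sin\xi_ir$ are sub-Gaussian, uniformly in $r$. By Hoeffding's inequality [16, section 2.6], each of $|\Psi(r)-G(r)|$ and $|\Psi'(r)-G'(r)|$ exceeds $\delta$ with probability at most $2e^{-c_0n'\delta^2}$, where $c_0$ is an absolute constant.

Apply a union bound over a $\delta$-grid of $[0,2\nu R]$, and apply Chebyshev's inequality to the sample moments. For some $n'\le C_\delta\log R$, there is then a sample with these properties:

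- both errors are at most $\delta$ on the grid;
- the root mean square $\varsigma$ of the $\xi_i$ satisfies $|\varsigma-1|\le\delta$;
- the mean of $\xi_i^4$ is at most 4.

The functions $\Psi$ and $\Psi'$ are 3-Lipschitz for this sample, so both errors are $O(\delta)$ on all of $[0,2\nu R]$.

Set $\omega_i:=\nu\xi_i/\varsigma$. The moment conditions hold, and $\Phi(r)=\Psi(\nu r/\varsigma)$. The differences $G(r/\varsigma)-G(r)$ and $G'(r/\varsigma)/\varsigma-G'(r)$ are $O(\delta)$, uniformly in $r$. Hence (A.1) holds when $\delta$ is a small enough constant. ∎
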